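# The Sigmoid Kernel Can Be Exponentially Better than Every PSD Kernel for SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernels that are not positive semi-definite (PSD), such as the sigmoid kernel, are usually regarded as imperfect substitutes for PSD ones. We show that the sigmoid kernel can be exponentially better than all of them. We give noise-free problems in dimension $m^2$ on which the standard support vector machine (SVM) with the sigmoid kernel reaches error $e^{-\Omega(m)}$ from $m^3$ examples. This holds at every stationary point of the non-convex dual. With any PSD or conditionally PSD kernel, the SVM needs $e^{\Omega(m)}$ examples for the same accuracy, even if an oracle chooses the cost parameter. The lower bound concerns misclassification itself and assumes nothing about the norm, margin, or dimension of the feature map. We also give a margin version for modified bias terms, and a simple problem on which the sigmoid kernel is perfect while every RBF kernel has constant error.

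## 1 Introduction

Let $(x_i,y_i)\in R^n\times\{1,-1\}$, $i=1,\dots,l$, be drawn independently from a distribution $P$. For a symmetric kernel $K$ and a cost $C>0$, the support vector machine (SVM) (Cortes and Vapnik 1995) is trained through the problem

$$\begin{aligned}\min_\alpha\quad&\tfrac12\alpha^TQ\alpha-e^T\alpha\\ \text{subject to}\quad&0\le\alpha_i\le C,\ i=1,\dots,l,\\&y^T\alpha=0,\end{aligned}\tag{1.1}$$

where $Q_{ij}=y_iy_jK(x_i,x_j)$ and $e$ is the all-one vector. It predicts with the sign of

$$f(x)=\sum_{i=1}^l\alpha_iy_iK(x_i,x)+b.\tag{1.2}$$

We call $(\alpha,b)$ *$\zeta$-stationary* if $\alpha$ is feasible and

$$y_if(x_i)\le1+\zeta\ \text{ if }\alpha_i>0,\qquad y_if(x_i)\ge1-\zeta\ \text{ if }\alpha_i<C.\tag{1.3}$$

For $\zeta=0$ this is the KKT condition. When $K$ is positive semi-definite (PSD), it describes exactly the SVM solutions. We write $\mathrm{err}(f)=P(yf(x)\le0)$. Ties play no role, since our lower bounds count only points with $yf(x)<0$.

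The sigmoid kernel $K(x,x')=\tanh(ax^Tx'+r)$ is in general not PSD. Lin and Lin (2003) gave an SMO-type method for (1.1) with such kernels. Its limit points satisfy the KKT condition, and its usual stopping test certifies (1.3). They also showed that, for suitable parameters, the sigmoid kernel matrix is conditionally positive definite (CPD) and behaves like an RBF kernel matrix. They saw no strong reason to prefer it to the RBF kernel, and asked about the effect of the constraints $0\le\alpha_i\le C$ for kernels that are not CPD.

A conditionally PSD (CPSD) kernel gives the same SVM as a PSD one (Schölkopf 2000). An explanation through CPD therefore covers only successes that a PSD kernel can reproduce. This leaves a basic question: can the SVM with a non-PSD kernel do something that it cannot do with any PSD kernel?

We show that it can. The following table gives the expected error, averaged over a family of problems in dimension $m^2$, for $m^3\le l\le2^{m/50}$.

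| kernel | expected error |
|---|---|
| sigmoid, worst stationary point | at most $e^{-\Omega(m)}$ |
| any PSD or CPSD kernel, best $C$ for each sample | at least $\Omega(l^{-7.5})$ |
| a PSD kernel designed for the family | at most $O(l^{-1}\ln l)$ |

Earlier work on non-PSD kernels has interpreted (1.1) geometrically (Haasdonk 2005) or replaced it by other training problems (Ong, Mary, Canu, and Smola 2004; Luss and d'Aspremont 2007). The closest result is that of Balcan, Blum, and Srebro (2008), who separated general similarity functions from large-margin PSD kernels. Their similarity is built from the concept class, their learner is an $\ell_1$ method, and their lower bound excludes a large margin.

Bounds on margin or dimension (Ben-David, Eiron, and Simon 2002; Forster 2002) do not by themselves show that a trained SVM makes errors. Sample size bounds obtained from the representer theorem (Kamath, Montasser, and Srebro 2020; Hsu 2025) use only the form (1.2), so they apply equally to non-PSD kernels. To our knowledge, no sample size separation between a non-PSD SVM and all PSD SVMs was known.

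In Section 2 we construct the problems. Section 3 shows that the sigmoid kernel solves them, with the upper bounds $\alpha_i\le C$ taking the place of CPD. Section 4 proves the lower bound for PSD kernels and the separation (Theorem 3). Section 5 discusses other choices of the bias term. In Section 6 we compare the sigmoid and RBF kernels at constant error, and Section 7 discusses limitations.

## 2 Classification Problems from Self-Dual Codes

Throughout, $m\equiv4\pmod8$ is sufficiently large. Let $V$ be the space of even-weight words in $\mathbb F_2^m$, modulo the all-one word. Put $N=|V|=2^{m-2}$ and $M=\sqrt N$. The product $c\cdot c'$ over $\mathbb F_2$ is a non-degenerate alternating form on $V$. The sign $\chi(c)=(-1)^{\mathrm{wt}(c)/2}$ is well defined on $V$, and

$$\chi(c+c')=\chi(c)\chi(c')(-1)^{c\cdot c'}.\tag{2.1}$$

Hence $[\chi(c+c')]_{c,c'}$ is a Hadamard matrix and has spectral norm $M$.

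We represent $c\in V$ by the vector $x(c)\in\{1,-1\}^{m^2}$ with entries $(-1)^{c_j+c_k}$. Let $X$ be the set of these $N$ vectors, and write $x(c)\oplus x(c')$ for $c+c'$. Then

$$x(c)^Tx(c')=(m-2\,\mathrm{wt}(c+c'))^2.\tag{2.2}$$

This is zero if $c+c'$ lies in $Z=\{d\in V\mid\mathrm{wt}(d)=m/2\}$, and is at least 16 otherwise. Note that $\chi=-1$ on $Z$.

A subspace $L$ with $L=L^\perp$ is called Lagrangian. It has $M$ elements and corresponds to a self-dual code. By (2.1), $\chi$ is a character on $L$. If this character were trivial, summing (2.1) over the cosets of $L$ would give $\sum_c\chi(c)=M$. But the sum equals $\frac12\mathrm{Re}(1+\mathrm i)^m=-M$. So $\chi$ takes each sign on half of $L$.

For $\theta=(L,c_0)$ with $c_0\in V$, let $P_\theta$ be the distribution of

$$(x,y)=(x(c_0+d),\chi(d)),\qquad d\text{ uniform in }L.$$

The classes are balanced and the labels have no noise. Two points of the support satisfy $yy'=\chi(x\oplus x')$. In particular, *orthogonal points have opposite labels*.

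We need the orthogonal pairs to be evenly spread. Let $\rho=2|Z|/N=2^{2-m}\binom m{m/2}$. Since $\rho^2m\to32/\pi$, we have $3\le\rho\sqrt m\le4$. For $d\in L$ with $\chi(d)=1$, define

$$\rho_L(d)=\frac2M\,|Z\cap(Z+d)\cap L|.$$

If $x,x'$ are in one class and $x\oplus x'=d$, this is the fraction of the other class that is orthogonal to both. Fix $\delta=10^{-8}$, and let $B_L$ be the set of such $d$ with $\rho_L(d)>(1+\delta)\rho^2$.

**Lemma 1** *There is an absolute constant $\kappa\in(0,0.1)$ such that at least half of the Lagrangian subspaces satisfy*

$$|\rho_L(0)-\rho|\le\delta\rho\quad\text{and}\quad|B_L|\le e^{-2\kappa m}M.\tag{2.3}$$

The proof is in Appendix A. Our family $\Theta$ consists of all $(L,c_0)$ with $L$ satisfying (2.3).

The next lemma says that no fixed function distinguishes a random member of $\Theta$ from pure noise. Let $\mu$ and $P_0$ be the uniform distributions on $X$ and $X\times\{1,-1\}$. We write $Pg$ for the expectation of $g$ under $P$, and put

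$$\eta=\sqrt{8/M}=2^{2-m/4}.$$

**Lemma 2** *Let $\theta$ be uniform in $\Theta$. For every vector-valued function $g$ on $X\times\{1,-1\}$,*

$$E_\theta\|P_\theta g-P_0g\|^2\le\eta^2P_0\|g\|^2.$$

Proof.

It suffices to treat real $g$ with $P_0g=0$. Write $g=g_0(x)+yg_1(x)$, so that $\mu g_0=0$ and $P_0g^2=\mu g_0^2+\mu g_1^2$.

First let $L$ be uniform among all Lagrangian subspaces, and draw two independent examples from $P_\theta$. Then $x$ is uniform and independent of $d=x\oplus x'$. Also, $d=0$ with probability $1/M$, and all nonzero values are equally likely by Witt's theorem. Equivalently, $d$ is zero with probability $1/(M+1)$ and is uniform on $V$ otherwise. Using $yy'=\chi(d)$ and the norm of the Hadamard matrix,

$$E(P_\theta g_0)^2=\frac{\mu g_0^2}{M+1},\qquad E(P_\theta(yg_1))^2\le\Big(\frac1{M+1}+\frac M{M+1}\cdot\frac MN\Big)\mu g_1^2=\frac{2\mu g_1^2}{M+1}.$$

Thus $E(P_\theta g)^2\le(4/M)P_0g^2$. Conditioning on (2.3) at most doubles this expectation. □

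## 3 The Sigmoid Kernel Succeeds at Every Stationary Point

**Theorem 1** *Let $a\ge\ln m$, $|r|\le1$, $l\ge m^3$, and $20\sqrt m\le Cl\le100\sqrt m$. For every $\theta\in\Theta$, with probability at least $1-e^{-m}$, every $0.01$-stationary pair for the sigmoid kernel satisfies*

$$P_\theta(yf(x)\le1/2)\le e^{-\kappa m}.$$

The proof uses four properties of the sample, in which $x,x'$ range over the support of $P_\theta$.

- (a) Each class has at least $l/3$ examples.
- (b) Among the examples of the class opposite to $x$, the fraction orthogonal to $x$ is within $2\delta\rho$ of $\rho$.
- (c) If $x,x'$ are in one class and $x\oplus x'\notin B_L$, the fraction of opposite-class examples orthogonal to both is at most $(1+2\delta)\rho^2$.
- (d) At most $l/m$ examples satisfy $x\oplus x_i\in B_L$.

These are $O(M^2)$ conditions. By (2.3) and Chernoff's bound, each fails with probability $e^{-\Omega(l/m)}\le e^{-\Omega(m^2)}$. So all of them hold with probability at least $1-e^{-m}$, and we assume them for the rest of this section.

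For a feasible $\alpha$, let

$$S=\sum_{y_i=1}\alpha_i=\sum_{y_i=-1}\alpha_i,\qquad h(x)=\sum_{i:\,x_i^Tx=0}\alpha_i.$$

Call a point $x$ of the support *typical* if $|h(x)-\rho S|\le\rho S/20$. The upper bounds on $\alpha$ force almost all points to be typical.

**Lemma 3** *If $\alpha$ is feasible and $S\ge Cl/3200$, the atypical points have $P_\theta$-measure $O(\sqrt m\,e^{-2\kappa m})$, and only $O(l/\sqrt m)$ training examples are atypical.*

Proof.

Fix a class. Let $\nu$ be either $P_\theta$ conditioned on this class or the empirical distribution of its examples. For every $x$ in the class, $\nu\{x'\mid x\oplus x'\in B_L\}\le\xi$, where $\xi=2e^{-2\kappa m}$ in the first case and $\xi=3/m$ in the second.

Let $W$ be the set of atypical points of the class at which $h-\rho S$ has a given sign, and assume $\nu(W)>0$. For each example $i$ of the opposite class, put $q_i=\nu(x_i^Tx=0\mid W)$. By (b), the average of $q_i$ is at least $(1-2\delta)\rho$. Drawing two independent points from $\nu(\cdot\mid W)$ and using (b) and (c), we see that the average of $q_i^2$ is at most $(1+2\delta)\rho^2+2\rho\xi/\nu(W)$. Therefore,

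$$\sum_i(q_i-\rho)^2\le l\Big(6\delta\rho^2+\frac{2\rho\xi}{\nu(W)}\Big).$$

Over the same indices, $\sum_i\alpha_i^2\le CS$. The Cauchy-Schwarz inequality gives

$$\Big(\frac{\rho S}{20}\Big)^2\le\Big(\sum_i\alpha_i(q_i-\rho)\Big)^2\le CSl\Big(6\delta\rho^2+\frac{2\rho\xi}{\nu(W)}\Big).$$

Since $S/(400Cl)\ge12\delta$, we obtain $\nu(W)\le\xi/(3\delta\rho)$. Summing over both signs and both classes proves the lemma. □

Proof of Theorem 1.

Let $\tau=1-\tanh r$. By (2.2), the kernel equals $1-\tau$ on orthogonal pairs and is within $2e^2m^{-32}$ of 1 on all other pairs. As $y^T\alpha=0$ and orthogonal points have opposite labels,

$$|yf(x)-yb-\tau h(x)|\le0.01\tag{3.1}$$

on the support. Put $t=\tau\rho S$. Our assumptions imply $12\le\tau\rho Cl\le800$.

We first show that $t\ge1/4$. Suppose not, and take a class with $yb\le0$. By (b), the average of $\tau h$ over its examples is at most $(1+2\delta)t<0.3$. So at least half of them have $\tau h\le0.6$. By (3.1) and (1.3), these have $\alpha_i=C$. Then $S\ge Cl/6$ and $t\ge2$, a contradiction.

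Hence $S\ge Cl/3200$, and Lemma 3 applies. In each class at least $S/C\ge l/3200$ examples have $\alpha_i>0$, so one of them is typical. Taking a class with $yb=|b|$ gives

$$|b|+0.95t\le1.02.$$

Thus $t\le1.08$ and $S<Cl/6$. In each class at least $l/6$ examples therefore have $\alpha_i<C$, and again one of them is typical. Taking a class with $yb=-|b|$ gives

$$-|b|+1.05t\ge0.98.$$

Every typical point now satisfies

$$yf(x)\ge-|b|+0.95t-0.01\ge0.97-0.1t>1/2.$$

By Lemma 3, the remaining points have measure at most $e^{-\kappa m}$. □

The kernel matrix in Theorem 1 is not CPSD. To see this, take two orthogonal examples and a third that is orthogonal to neither. The vector $(1,1,-2)$ gives the quadratic form the value $-2\tau+o(1)<0$.

## 4 A Lower Bound for All PSD Kernels

In this section and the next, probabilities refer to a uniform $\theta\in\Theta$ and a sample from $P_\theta$. We assume

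$$l_0\le l\le\eta^{-1/10},\tag{4.1}$$

where $l_0$ is a large absolute constant. The kernel may depend on $m$ and $l$, but not on $\theta$ or the sample.

**Theorem 2** *Let $K$ be any PSD or CPSD kernel on $X$, and assume (4.1).*

1. *For each $C>0$, with probability at least $1/3$, every SVM solution has $\mathrm{err}(f)\ge l^{-7}/600$.*
2. *With probability at least $1/(2\sqrt l)$, this bound holds for all $C>0$ simultaneously.*

The difficulty is that the feature vectors may have arbitrary lengths and may be arbitrarily close to dependent. We first change the geometry so that they become unit vectors with small covariance. This is a regularized form of the scaling of Tyler (1987), Barthe (1998), and Forster (2002); see also Sun, Babu, and Palomar (2014). The main new step is Lemma 5, which shows that an SVM solution cannot be negligible on $X$ in this geometry.

For now, let $K$ be a positive definite (PD) $N\times N$ matrix, and regard functions on $X$ as vectors. Define

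$$\Lambda=K^{-1}-\frac{K^{-1}ee^TK^{-1}}{e^TK^{-1}e}.$$

If $\phi$ is a feature map for $K$, then $f^T\Lambda f$ is the least $\|w\|^2$ over all representations $f=w^T\phi+b$. The matrix $\Lambda$ is PSD, and its null space is spanned by $e$. Put $p=l^5$, so that $1<p<N$.

**Lemma 4** *There is a positive diagonal matrix $\Omega$ such that $G=(\Lambda+\Omega)^{-1}$ satisfies $\Omega_{xx}G_{xx}=p/N$ for all $x\in X$.*

Proof.

Consider

$$\Phi(t)=\ln\det(\Lambda+\mathrm{diag}(e^{t_x}))-\frac pN\sum_xt_x.$$

All proper principal minors of $\Lambda$ are positive. Expanding the determinant shows that, up to an additive constant, $\Phi(t)$ is at least

$$\max_{\emptyset\ne J\subseteq X}\sum_{x\in J}t_x-\frac pN\sum_xt_x.$$

If some $t_x$ is positive, take $J=\{x\mid t_x>0\}$ to get at least $\min(p/N,1-p/N)\|t\|_1$. Otherwise, take a largest coordinate to get at least $(p-1)\|t\|_1/N$. So $\Phi$ attains its minimum, and $\nabla\Phi=0$ is the required condition. □

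Let $1_x$ be the coordinate vector of $x$, and define

$$s(x)=\sqrt{G_{xx}},\qquad u(x)=G^{1/2}1_x/s(x),\qquad T=G^{1/2}\Omega G^{1/2}.$$

Then $\|u(x)\|=1$, $0\preceq T\preceq I$, and $T=p\,\mu(uu^T)$. To a function $f$ we associate $v=G^{-1/2}f$, so that

$$f(x)=s(x)\,v^Tu(x),\qquad\|v\|^2=f^T\Lambda f+v^TTv.\tag{4.2}$$

For the sample, write $s_j=s(x_j)$. Let $U$ have columns $y_ju(x_j)$, and put $\Gamma=U^TU-I$. If the columns were orthogonal and $Tv$ were zero, the dual solution would be

$$\bar\alpha_j=\min(C,s_j^{-2}).$$

We will use the event that this vector clearly violates the linear constraint:

$$\Big|\sum_jy_j\bar\alpha_j\Big|\ge\max_j\bar\alpha_j.\tag{4.3}$$

**Lemma 5** *Let $\epsilon=1/(16l)$ and $\zeta=1/(8l)$. If $\|\Gamma\|\le\epsilon$ and (4.3) holds, the decision function of every $\zeta$-stationary pair satisfies $v^TTv>\epsilon^2\|v\|^2$.*

Proof.

Let $\beta=\sum_j\alpha_jy_j1_{x_j}$. As $f=K\beta+be$ and $e^T\beta=0$, we have $\Lambda f=\beta$. With $z_j=\alpha_js_j$,

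$$v=G^{1/2}(\Lambda+\Omega)f=Uz+Tv.$$

Suppose that $v^TTv\le\epsilon^2\|v\|^2$. Then $\|Tv\|\le\epsilon\|v\|$, because $T^2\preceq T$. Since $\|U\|\le1.04$, we get $\|v\|\le1.11\|z\|$. Put $\omega=\Gamma z+U^TTv$. Then

$$y_jf(x_j)=\alpha_js_j^2+s_j\omega_j,\qquad\|\omega\|\le3\epsilon\|z\|.\tag{4.4}$$

By (1.3), there are numbers $|\zeta_j|\le\zeta$ such that

$$\alpha_j=\text{the projection of }\ \frac{1+\zeta_j}{s_j^2}-\frac{\omega_j}{s_j}\ \text{ onto }[0,C].\tag{4.5}$$

Let $A=\max_j\bar\alpha_j$. Since $\bar\alpha_js_j\le\sqrt{\bar\alpha_j}$, (4.5) gives $z_j\le(1+\zeta)\sqrt A+|\omega_j|$. Together with (4.4), this implies $\|z\|\le2\sqrt{lA}$, and hence

$$\sum_j|\omega_j|\le6\epsilon l\sqrt A=\tfrac38\sqrt A.$$

We now compare $\alpha_j$ with $\bar\alpha_j$. If $s_j^2\ge1/(2A)$, then (4.5) gives

$$|\alpha_j-\bar\alpha_j|\le2A\zeta+\sqrt{2A}\,|\omega_j|.$$

If $s_j^2<1/(2A)$, then $s_j^{-2}>A\ge\bar\alpha_j$, so $\bar\alpha_j=C=A$. In this case (4.4) gives $y_jf(x_j)\le\frac12+\frac3{8\sqrt2}<1-\zeta$, so $\alpha_j=C=\bar\alpha_j$.

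Using $y^T\alpha=0$, we conclude that

$$\Big|\sum_jy_j\bar\alpha_j\Big|\le\sum_j|\alpha_j-\bar\alpha_j|\le\Big(\frac14+\frac{3\sqrt2}8\Big)A<A,$$

which contradicts (4.3). □

Next we show that the assumptions of Lemma 5 often hold. Order $X$ by increasing $s(x)$, breaking ties arbitrarily. Let $\Delta$ be the largest value of $|P_\theta(J\times\{y\})-P_0(J\times\{y\})|$ over all labels $y$ and all intervals $J$ in this order.

**Lemma 6** *With probability $1-O(1/l)$,*

$$\|P_\theta(yu)\|\le l\eta,\quad\|P_\theta(uu^T)-T/p\|_F\le l\eta,\quad\Delta\le l^{-2},\quad\|\Gamma\|\le\frac1{16l}.\tag{4.6}$$

*Moreover, (4.3) holds for a given $C$ with probability at least $1/2-O(1/l)$, and for all $C$ with probability at least $1/\sqrt{2l}-O(1/l)$. The implied constants are absolute.*

Proof.

By Lemma 2 and Markov's inequality, each of the first two bounds fails with probability at most $l^{-2}$.

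For the third, consider the initial segments with $\lfloor kN/l^3\rfloor$ elements, $k=1,\dots,l^3$. By Lemma 2, except with probability $2l^9\eta^2\le2l^{-11}$, all of them have deviation at most $l^{-3}$ for both labels. Every initial segment lies between two consecutive ones, if we include the empty segment. So $\Delta=O(l^{-3})$.

For the fourth, $T\preceq I$ and $\mathrm{tr}\,T=p$ give $\|T/p\|_F\le p^{-1/2}$. Given a $\theta$ that satisfies the second bound,

$$E\|\Gamma\|_F^2\le l^2\|P_\theta(uu^T)\|_F^2\le l^2(p^{-1/2}+l\eta)^2\le4l^{-3}.$$

Thus the fourth bound fails with conditional probability at most $1024/l$.

We turn to (4.3), and first draw the sample from $P_0$. For a given $C$, fix everything except the label of a point with largest $\bar\alpha_j$. At least one of the two labels gives (4.3), so its probability is at least $1/2$.

To treat all $C$, sort the sample by increasing $s_j$. Then $\bar\alpha_j$ is non-increasing for every $C$. If the partial sums of the sorted labels never vanish, summation by parts gives (4.3) for all $C$, with the same sign of the sum. This event has probability $4^{-k}\binom{2k}k\ge1/\sqrt{2l}$, where $k=\lfloor l/2\rfloor$.

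It remains to pass from $P_0$ to $P_\theta$. For each sign, consider the event

$$\pm\sum_jy_j\bar\alpha_j\ge\bar\alpha_i\quad\text{for all }i\text{ and all }C\text{ under consideration}.$$

The two events are disjoint. Fix everything except one input $x_j$. Each inequality is linear in $\bar\alpha_j$, which is monotone in $x_j$, so the allowed values of $x_j$ form an interval. Changing the distribution of one example at a time therefore changes the probability of each event by at most $2l\Delta$ in total. □

Finally, we relate $v^TTv$ to errors, as in Forster (2002). For any $f\ne0$, the function $F(x)=v^Tu(x)/\|v\|$ has the sign of $f$ and satisfies $|F|\le1$. Under (4.6),

$$\Big|P_\theta F^2-\frac{v^TTv}{p\|v\|^2}\Big|\le l\eta\tag{4.7}$$

and

$$P_\theta(yf(x)<0)\ge\tfrac12P_\theta(|F|-yF)\ge\tfrac12(P_\theta F^2-l\eta).\tag{4.8}$$

Proof of Theorem 2.

A CPSD kernel can be replaced by the PSD kernel $K(x,x')-K(x,x_0)-K(x_0,x')+K(x_0,x_0)$, with $x_0\in X$ fixed. As $y^T\alpha=0$, the SVM decision functions stay the same. So assume that $K$ is PSD.

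Consider either assertion. There are finitely many outcomes of $\theta$ and the sample. For each outcome on which the error bound fails, select a counterexample $(C,\alpha,b)$. Choose one $\lambda>0$ with $\lambda lC\le1/(8l)$ for all selected values of $C$.

Replacing $K$ by the PD kernel $K+\lambda I$ changes each selected decision function only at training points, and by at most $1/(8l)$. So the selected pairs are $1/(8l)$-stationary for $K+\lambda I$. This kernel does not depend on the outcome, and Lemmas 4 to 6 apply to it.

Suppose that an outcome satisfying (4.3) and (4.6) has a counterexample. By Lemma 5, (4.7), and (4.8), its perturbed function has error at least $1/(512l^7)-l\eta$. The training points have total mass at most $l/M\le l\eta$. Since $l\eta\le l^{-9}$, the original function has error at least

$$\frac1{512l^7}-2l\eta\ge\frac1{600l^7},$$

a contradiction. The probabilities now follow from Lemma 6. □

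Combining the two sides gives the main result.

**Theorem 3** *For all sufficiently large $m\equiv4\pmod8$, the following hold.*

1. *With $l=m^3$ and the parameters of Theorem 1, the sigmoid SVM has expected error at most $2e^{-\kappa m}$ on every problem in $\Theta$, whichever stationary point is used.*
2. *For every PSD or CPSD kernel and every $l\le e^{\kappa m/9}$, there is a problem in $\Theta$ on which the SVM has expected error greater than $2e^{-\kappa m}$. This remains true if, for each sample, $C$ and the solution are chosen to minimize the true error.*

Proof.

The first part follows from Theorem 1. For the second, $\kappa<0.1$ implies $l\le\eta^{-1/10}$. If $l\ge l_0$, Theorem 2 shows that the expected error, averaged over $\theta$, is at least $l^{-7.5}/1200>2e^{-\kappa m}$. If $l<l_0$, all labels agree with probability at least $2^{-l_0}$. Then $f$ is a nonzero constant and has error $1/2$. □

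The polynomial bound in Theorem 2 cannot be replaced by a constant.

**Theorem 4** *Under (4.1), there is a PD kernel whose SVM, for any $C>2$, has expected error $O(l^{-1}\ln l)$ on average over $\Theta$.*

Proof.

Fix $X_0\subset X$ with $\lceil4N\ln l/l\rceil$ elements, and put $q=\mu(X_0)$. Let $K(x,x)$ be 1 on $X_0$ and $2N$ elsewhere. Let $K(x,x')=\chi(x\oplus x')$ when exactly one of the two points is in $X_0$, and let all other entries be zero. The off-diagonal block has norm at most $\sqrt N$, so $K$ is PD.

By Lemma 2, with probability $1-O(1/l)$, both sets $X_0\times\{y\}$ have $P_\theta$-measure between $q/4$ and $q$, and both contain training examples. Let $l_+$ and $l_-$ count their distinct training examples. Put $b=(l_+-l_-)/(l_++l_-)$. Set $\alpha_i=1-y_ib$ for one copy of each of these examples, and $\alpha_i=0$ otherwise.

Then $y^T\alpha=0$, and $y_if(x_i)=1$ for the training points in $X_0$. At every point of the support outside $X_0$,

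$$yf(x)=yb+\frac{4l_+l_-}{l_++l_-}\ge1.$$

So (1.3) holds with $\zeta=0$. The decision function is unique because some $\alpha_i$ lies in $(0,C)$, and its error is at most $2q$. □

## 5 The Role of the Bias Term

Theorem 2 concerns the bias that the SVM itself produces, and this restriction is necessary. Consider the PD kernel matrix $[\chi(x\oplus x')]+2MI$. If both classes occur in the sample, then $f-b$ has the correct sign on the whole support. However, its absolute value at unseen points is $e^T\alpha$. This is at most $l/M$, since $M(e^T\alpha)^2/l\le\alpha^TQ\alpha\le e^T\alpha$.

We show that every such repair must rely on exponentially small decision values. For a PSD kernel with feature map $\phi$, define

$$H=\inf\{\|w\|\mid y_i(w^T\phi(x_i)+b)=1\text{ for all }i,\text{ for some }b\},$$

which may be infinite. If a loss function $\ell$ is minimized at 1, every minimizer of $\frac12\|w\|^2+\sum_iC_i\ell(y_if(x_i))$ has $\|w\|\le H$. So the next theorem covers weighted, least-squares, and ramp-loss SVMs, each with an arbitrary replacement of $b$.

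**Theorem 5** *Let $K$ be PSD and assume (4.1). With probability at least $3/4$, for every $f=w^T\phi+b$ with $\|w\|\le H$ and every $\gamma\in(0,1]$,*

$$P_\theta(yf(x)\le\gamma)\ge\frac{\gamma^2}{8l^5}-l\eta.$$

Proof.

As before, select a counterexample for each outcome that has one. The kernel $K+\lambda I$ has feature map $(\phi(x),\sqrt\lambda\,1_x)$. Its interpolation norm $H_\lambda$ is at most $H$ and tends to $H$ as $\lambda\to0$. Indeed, we may take $\phi$ finite dimensional, and any bounded sequence of interpolants then has a subsequence converging to an interpolant for $K$.

Choose one $\lambda$ with $\|w\|^2\le2H_\lambda^2$ for all selected counterexamples, and apply Section 4 to $K+\lambda I$. Each selected function satisfies $f^T\Lambda f\le2H_\lambda^2$.

Let $J$ be an initial segment of $X$ with $1/(10l)\le\mu(J)\le1/(9l)$, and put $s_*=\max_Js$. If $\Delta\le l^{-2}$, then $1/(11l)\le P_\theta(J)\le1/(8l)$. Hence, with probability at least $7/8-O(1/l)$, (4.6) holds and no training point lies in $J$. Suppose that such an outcome has a counterexample $(f,\gamma)$.

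The vector $v_0=U(I+\Gamma)^{-1}(s_1^{-1},\dots,s_l^{-1})^T$ represents a function that interpolates the labels. By (4.2),

$$f^T\Lambda f\le2H_\lambda^2\le2\|v_0\|^2\le4l/s_*^2.$$

As $f$ is a counterexample, $P_\theta(yf\le\gamma)<1/(22l)$. So $|f|>\gamma$ on a part of $J$ of measure at least $1/(22l)$, and

$$\|v\|^2P_\theta F^2=P_\theta(f/s)^2\ge\frac{\gamma^2}{22ls_*^2}\ge\frac{\gamma^2f^T\Lambda f}{88l^2}.$$

With (4.2) and (4.7), this gives

$$1\le(88l^2\gamma^{-2}+l^5)P_\theta F^2+l^6\eta.$$

Therefore $P_\theta F^2\ge\gamma^2/(4l^5)$. By (4.8), $(f,\gamma)$ is not a counterexample after all. □

In contrast, Theorem 1 has $\gamma=1/2$. At this margin, the exponential separation holds against all of these variants.

## 6 Comparison with the RBF Kernel

Against the usual PSD kernels, a simpler example gives an unbounded gap at constant error, for any bias. Choose $z\in\{0,1,3\}$ with probabilities $1/4,1/2,1/4$, and choose $k$ uniformly from $\{1,\dots,D\}$. Let

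$$x=(z,\sqrt{D-z^2}\,1_{(z,k)})\in R^{3D+1},\qquad y=-1\text{ if and only if }z=1.$$

We refer to $z$ as the group of $x$. All points have $\|x\|^2=D$, and distinct points have inner product $zz'$. On these data, the RBF kernels and the polynomial kernels with non-negative parameters have the form

$$K(x,x')=\sum_{j\ge0}c_j(x^Tx')^j,\qquad c_j\ge0.\tag{6.1}$$

Such kernels have a dominant diagonal here, which is a known difficulty (Schölkopf, Weston, Eskin, Leslie, and Noble 2002). The sigmoid kernel avoids it by saturating.

**Theorem 6** *For every $a>0$ there are $r<0$ and $l_1$ such that, for all $D\ge l_1$ and $l\ge l_1$, each of the following holds with probability at least $0.9$.*

1. *The sigmoid SVM with $C=1$ has zero error.*
2. *If $l\le\sqrt D/10$, the SVM has error at least $1/5$ for every non-constant kernel (6.1), every $C$, and every replacement of $b$.*

Proof.

By Lin and Lin (2003, Theorem 4), the matrix $[1+\tanh(azz'+r)]$ on distinct points is PD for sufficiently negative $r$. Fix such an $r$ for the points $0,1,3$, and let $\lambda_0>0$ be the smallest eigenvalue. On our data, $K+ee^T$ is the corresponding block matrix plus a diagonal matrix with entries in $(0,2]$. Hence it is PD.

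Remove repeated examples and the upper bound $C$. The dual solution is then unique and, by symmetry, constant on each group. Its objective value is at most zero, so the three group sums have Euclidean norm at most $2\sqrt3/\lambda_0$. If $l_1$ is large, then with probability at least $0.9$ each group has more than $8\sqrt3/\lambda_0$ distinct examples, and all $\alpha_i<1/4$.

This solution also solves the original problem and determines its unique decision function. The value at an unseen point differs from that at a training point of the same group only by the diagonal term. Thus $yf(x)\ge1-2\max_i\alpha_i>0$ everywhere.

For the second part, with probability at least $0.9$, no example is repeated, both classes occur, and group 3 contains at least $40\%$ of the positive examples. After removing $c_0$ and rescaling $K$ and $C$, we may assume $K(x,x)=1$. By convexity, all off-diagonal entries lie in $[0,9/D]$.

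Let $S$ be the sum of $\alpha_i$ over one class. It is positive, since $\alpha=0$ violates (1.3). If two positive examples have $\alpha_i<\alpha_j$, then $f(x_i)\ge1\ge f(x_j)$, so $\alpha_j-\alpha_i\le18S/D$. Therefore the sum $S_3$ over group 3 satisfies

$$S_3\ge(0.4-18l/D)S>S/3.$$

At unseen points of group 0, $f=b$. At unseen points of group 1,

$$f=b+\sum_{j\ge1}c_j(3^jS_3-S)>b.$$

Group 0 is positive and group 1 is negative. So for any $b$, all unseen points of one of these groups are misclassified. The error is at least $(1-l/D)/4\ge1/5$. □

## 7 Discussions

Requiring a PSD or CPSD kernel can cost the SVM exponentially many examples. Conditional positive definiteness is therefore not the only reason why the sigmoid kernel works. The two kinds of dual constraints have different roles in the separation. The upper bounds spread $\alpha$ over many examples, which makes every stationary point of the sigmoid problem accurate. The linear constraint prevents a PSD machine from relying on tiny decision values, and this forces it to make errors.

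The results have limits. Our problems are constructed for the purpose and the constants are poor, so they do not argue against the RBF kernel as a practical default. The gap against all PSD kernels appears at small error, which Theorem 4 shows to be unavoidable for this family. The best exponent of $l$ in the expected error lies between 1 and 7.5, and we have not determined it. Kernels learned from the sample are not covered by Theorem 2. Finally, for a freely chosen bias, our bound for all PSD kernels concerns margin errors. Whether some other family gives such a bound for misclassification remains open.

## A Proof of Lemma 1

We first prove a variance bound and then apply it to the two conditions in (2.3).

1. The variance bound. Consider a space over $\mathbb F_2$ with $R^2$ elements, $R\ge4$, and a non-degenerate alternating form. If $L$ is a uniform Lagrangian subspace and $Y$ is a set of nonzero vectors, then

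$$E|Y\cap L|=\frac{|Y|}{R+1},\qquad\mathrm{Var}|Y\cap L|\le2R.\tag{A.1}$$

Proof.

By Witt's theorem, a nonzero $c$ lies in $L$ with probability $(R-1)/(R^2-1)=1/(R+1)$. Given this event, each $c'\in c^\perp\setminus\{0,c\}$ lies in $L$ with probability $(R-2)/(R^2/2-2)=2/(R+2)$. So distinct nonzero $c,c'$ both lie in $L$ with probability

$$\frac{1+(-1)^{c\cdot c'}}{(R+1)(R+2)}.$$

The matrix $[(-1)^{c\cdot c'}]$ has norm $R$. Therefore,

$$E|Y\cap L|^2\le\frac{|Y|}{R+1}+\frac{|Y|^2+R|Y|}{(R+1)(R+2)},$$

and the variance is at most $2|Y|/(R+1)\le2R$. □

2. The first condition in (2.3) holds with probability $1-o(1)$.

Proof.

Apply (A.1) to $Z\subset V$. The variable $\rho_L(0)$ has mean $\rho M/(M+1)$ and variance at most $8/M$. By Chebyshev's inequality, the failure probability is $O(m/M)$. □

3. For a suitable $\kappa$, the second condition in (2.3) holds with probability $1-o(1)$.

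Proof.

Let $d$ have weight $k$, where $4\mid k$ and $|k-m/2|\le\delta m/4$. The words in $Z\cap(Z+d)$ have $k/2$ ones on the support of $d$ and $(m-k)/2$ ones outside it. So this set lies in $d^\perp$, is invariant under adding $d$, and contains neither $0$ nor $d$. Its image $Y$ in $d^\perp/\{0,d\}$ has size

$$|Y|=\frac14\binom k{k/2}\binom{m-k}{(m-k)/2}.$$

Given $d\in L$, the image $L'$ of $L$ is a uniform Lagrangian subspace of this quotient, and $\rho_L(d)=4|Y\cap L'|/M$. By (A.1) with $R=M/2$, the conditional variance of $\rho_L(d)$ is at most $16/M$. By Stirling's formula, its conditional mean is at most

$$\frac{8|Y|}N=(1+o(1))\frac{16}{\pi\sqrt{k(m-k)}}\le(1+\delta/2)\rho^2.$$

Hence $\Pr(d\in B_L\mid d\in L)=O(m^2/M)$.

By Hoeffding's inequality, the words with $|\mathrm{wt}(d)-m/2|>\delta m/4$ form a fraction $O(e^{-\delta^2m/8})$ of $V$. Each nonzero word lies in $L$ with probability $1/(M+1)$. Thus

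$$\frac{E|B_L|}M\le\frac1M+O(e^{-\delta^2m/8})+O(m^2/M)\le e^{-3\kappa m}$$

for $\kappa=\delta^2/30$ and large $m$. Markov's inequality gives the claim. □

Both conditions therefore hold for a fraction $1-o(1)$ of the Lagrangian subspaces, which proves Lemma 1.
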